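# NONDEGENERACY AND THE NUMBER OF VERTICES IN SEMIDEFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alizadeh, Haeberly and Overton showed that primal nondegeneracy bounds the rank of a feasible matrix from below. We ask how often a single semidefinite program of order $n$ can attain this bound. When the dimension of the feasible set is a triangular number, the matrices attaining it are vertices, and their number is at most the degree of a determinantal variety. We construct nondegenerate programs which come within a factor $2^n$ of this degree. It follows that the largest number of vertices of a spectrahedron of order $n$ is $\exp(\kappa n^2+O(n))$, with an explicit constant $\kappa\approx 0.1071$. This answers a question of Fawzi and Safey El Din, with the sharp constant in the exponent. For any number of constraints, we determine within a factor $\exp(O(n\log n))$ how many connected components the set attaining the rank bound can have in a nondegenerate program.

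## 1. Nondegeneracy and Vertices

Write $\mathcal S^n$ for the space of real symmetric matrices of order $n$, with inner product $A\bullet B=\operatorname{tr}AB$ and dimension $n^{\overline 2}=n(n+1)/2$. We study the semidefinite program (SDP)

$$\min\ C\bullet X\quad\text{s.t.}\quad \mathcal A(X)=b,\quad X\succeq0, \tag{1}$$

where $\mathcal A(X)=(A_1\bullet X,\dots,A_m\bullet X)$ and the $A_k\in\mathcal S^n$ are linearly independent. The feasible set $\mathcal F$ is called a *spectrahedron of order $n$*. Let $\mathcal N$ be the null space of $\mathcal A$.

The matrices of rank $r$ form a submanifold $\mathcal M_r$ of $\mathcal S^n$. Throughout, $s=n-r$. If $X\in\mathcal M_r$ and the columns of $Q$ are a basis of its null space, the tangent space at $X$ and its orthogonal complement are

$$\mathcal T_X=\{Y: Q^TYQ=0\},\qquad \mathcal T_X^\perp=\{Z: XZ=0\}.$$

In particular $\dim\mathcal T_X=r^{\overline2}+rs=n^{\overline2}-s^{\overline2}$.

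**Definition 1** ([AHO97]). A feasible $X$ is *nondegenerate* if $\mathcal T_X+\mathcal N=\mathcal S^n$, or equivalently $\mathcal A(\mathcal T_X)=\mathbf R^m$. The program is *primal nondegenerate* if all its feasible points are nondegenerate.

By [AHO97, Theorem 1], the rank of a nondegenerate point satisfies

$$s^{\overline2}\le n^{\overline2}-m. \tag{2}$$

**Definition 2.** A feasible $X$ is a *vertex* if the set of $C$ for which $X$ solves (1) has nonempty interior in $\mathcal S^n$.

Thus the vertices are the matrices which are optimal with positive probability when $C$ is Gaussian. The following facts are standard; compare [dCST15].

**Lemma 1.** *If $\mathcal F$ contains a positive definite matrix, then $X\in\mathcal F$ is a vertex if and only if $\mathcal T_X\cap\mathcal N=\{0\}$. In any program, a nondegenerate point is a vertex if and only if equality holds in (2).*

*Proof.* Under the first hypothesis, strong duality shows that $X$ is optimal exactly when $C=Z+\sum y_kA_k$ with $Z\succeq0$ and $XZ=0$. These $C$ form a convex cone whose span is $\mathcal T_X^\perp+\mathcal N^\perp$. This proves the first claim.

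If $X$ is nondegenerate, some $Y\in\mathcal N$ has $Q^TYQ=I$, and then $X+\tau Y\succ0$ for small $\tau>0$. So the first claim applies, and $\dim(\mathcal T_X\cap\mathcal N)=n^{\overline2}-m-s^{\overline2}$. □

In the experiments of [AHO97], the least rank allowed by (2) is seldom seen, although it does occur with positive probability [NRS10, AB15]. One might therefore hope to strengthen (2) by showing that a nondegenerate program attains it in few places. In linear programming (LP) with $n$ variables, there are fewer than $2^n$ such places. We shall see that in SDP there can be almost as many as Bézout's theorem permits over the complex numbers.

Define

$$D(r,s)=\prod_{1\le i\le j\le s}\frac{r+i+j-1}{i+j-1},\qquad f(r,s)=\binom{n-\lceil s/2\rceil}{r}+\binom{n-\lfloor s/2\rfloor-1}{r}. \tag{3}$$

The first number is the degree of the variety of complex symmetric matrices of order $n$ and rank at most $r$. Harris and Tu [HT84] give it in the equivalent form $\prod_{a=0}^{s-1}\binom{n+a}{s-a}/\binom{2a+1}{a}$. The second is the largest number of vertices of an $s$-dimensional polytope defined by $n$ inequalities [McM70].

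Our main results are the next three theorems.

**Theorem 1.** *Let $n=r+s$.*

*(a) A spectrahedron of order $n$ has at most $D(r,s)$ vertices of rank $r$.*

*(b) If $r,s\ge1$ and $m=n^{\overline2}-s^{\overline2}$, there is a primal nondegenerate program (1), with bounded feasible set, which has at least*

$$\frac{f(r,s)}{\binom ns}\,D(r,s)\ \ge\ 2^{-n}D(r,s) \tag{4}$$

*vertices of rank $r$. The same lower bound holds for all sufficiently close data $(\mathcal A,b)$.*

The fraction in (4) is the largest proportion of the basic solutions of a generic bounded LP that can be feasible. Part (b) says that SDP achieves at least the same proportion, even though its "basic solutions" need not be real.

For $0\le\sigma\le1$ let

$$g(\sigma)=\tfrac14\left[(1+\sigma)^2\ln(1+\sigma)+(1-\sigma)^2\ln(1-\sigma)-2\sigma^2\ln(4\sigma)\right],$$

and let $\kappa=\max g$. Numerically $\kappa\approx0.1071$, attained at $\sigma\approx0.63$.

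**Theorem 2.** *The largest number of vertices of a spectrahedron of order $n$ is $\exp(\kappa n^2+O(n))$. The same estimate holds for the maximum over bounded, primal nondegenerate programs.*

When $n^{\overline2}-m$ is not a triangular number, a primal nondegenerate program has no vertices. The feasible matrices of least allowed rank then form a manifold of positive dimension, if there are any, and we count its components.

**Theorem 3.** *Let $1\le m<n^{\overline2}$, let $s$ be the largest integer satisfying (2), and put $r=n-s$ and $e=n^{\overline2}-m-s^{\overline2}$. Let $c(n,m)$ be the largest number of connected components of $\mathcal F\cap\mathcal M_r$ over all primal nondegenerate programs (1). Then*

$$4^{-n}D(r,s)\le c(n,m)\le (m+2)^eD(r,s).$$

*In particular $\ln c(n,m)=n^2g(s/n)+O(n\log n)$, uniformly in $m$.*

The standard example of a spectrahedron with many vertices is the set of correlation matrices, which has $2^{n-1}$ of them (Laurent and Poljak [LP95]). We know of no earlier family with more than $2^{O(n)}$. Fawzi and Safey El Din [FS18] proved the upper bound $2^{O(n^2)}$, even for projections of spectrahedra. They showed that the boundary of the polar body can have algebraic degree $2^{\Omega(n^2)}$, and asked whether the number of vertices can be as large. Theorem 2 answers this question.

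Vertex bounds which depend on the rank are studied by Bhardwaj [Bha26], and we claim no novelty for Theorem 1(a). For $s=2$ that bound equals $\binom{n+1}3$. It is known to be attained for $n=4$ [DI11, ORSV15] and for $n=5$ [BKK21].

## 2. Paths and Rank One Matrices

In this section we rescale the entries of $X$ so that certain rank one matrices become nearly sparse. For $\epsilon>0$ define $\Gamma_\epsilon:\mathcal S^n\to\mathcal S^n$ by

$$(\Gamma_\epsilon Y)_{ij}=\epsilon^{(j-i)^2}Y_{ij}.$$

The ideas behind this step have several sources. Families of disjoint lattice paths describe Conca's Gröbner degeneration of the symmetric determinantal variety [Con94]. Degenerating a sum of rank one matrices term by term is the approach to secant varieties of Sturmfels and Sullivant [SS06] and of Draisma [Dra08]. Obtaining real solutions from a degeneration is Viro's method; see [Stu94]. What we add is control of the inertia: in our scaling it is decided by the diagonal alone, and hence by an LP. The proofs below do not depend on those papers.

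A *position* is a pair $(i,j)$ with $1\le i\le j\le n$, and its *level* is $j-i$. For a set $B$ of positions, let $\mathcal S_B$ be the space of symmetric matrices which vanish at all positions outside $B$.

**Definition 3.** A *path* is a sequence of positions which starts at some $(k,k)$ and in which each step goes from $(i,j)$ to either $(i,j+1)$ or $(i-1,j)$.

**Lemma 2.** *Let $P$ be a path starting at $(k,k)$. Let $\mathcal U_P$ be the open set of $W\in\mathcal S_P$ such that $W_{kk}>0$ and $W_{ij}\ne0$ for all $(i,j)\in P$. There is a smooth map $\Phi_P:\mathcal U_P\times\mathbf R\to\mathcal S^n$ such that $\Phi_P(W,0)=W$ and, for $\epsilon>0$, the matrix $\Gamma_\epsilon\Phi_P(W,\epsilon)$ is positive semidefinite of rank one.*

*Proof.* Regard the positions of $P$ as a growing sequence of intervals $[i,j]$, and let $K$ be the last one. Each step brings in one new index. Hence the conditions $w_k=\sqrt{W_{kk}}$, $\omega_k=0$ and

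$$w_iw_j=W_{ij},\qquad \omega_i+\omega_j=(j-i)^2\qquad\text{for }(i,j)\in P$$

determine, for $i\in K$, nonzero smooth functions $w_i$ of $W$ and integers $\omega_i$. We claim that for all $i\le j$ in $K$,

$$\omega_i+\omega_j\ge(j-i)^2,\quad\text{with equality only if }(i,j)\in P. \tag{5}$$

This is clear for the interval $[k,k]$. Suppose it holds on $[p,q]$ and the next position is $(p,q+1)$; the other step is symmetric. Subtracting the equations for $(p,q)$ and $(p,q+1)$ gives

$$\omega_{q+1}=\omega_q+2(q-p)+1.$$

Since $\omega_q\ge0$, we have $\omega_{q+1}>0$, which settles $i=j=q+1$. For $p\le i\le q$,

$$\omega_i+\omega_{q+1}\ge(q-i)^2+2(q-p)+1=(q+1-i)^2+2(i-p).$$

The last term is positive unless $i=p$. This proves (5).

Now set

$$\Phi_P(W,\epsilon)_{ij}=\epsilon^{\omega_i+\omega_j-(j-i)^2}w_iw_j\qquad(i,j\in K),$$

with all other entries zero. By (5) this is a polynomial in $\epsilon$ with constant term $W$. Moreover $\Gamma_\epsilon\Phi_P(W,\epsilon)=uu^T$, where $u_i=\epsilon^{\omega_i}w_i$ on $K$ and $u_i=0$ elsewhere. □

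Fix $r,s\ge1$ and put $r_t=\min(r,n-t)$ for $0\le t\le n-1$. Note that

$$\sum_{t=0}^{n-1}r_t=rs+r^{\overline2}=n^{\overline2}-s^{\overline2}. \tag{6}$$

**Definition 4.** A *frame* is a set of positions which is a union of $r$ disjoint paths and has exactly $r_t$ positions on each level $t$. Its *zero set* is the set of the $s$ indices $j$ for which $(j,j)$ is not in the frame.

For $J=\{j_1<\dots<j_\ell\}$ let

$$\Delta(J)=\prod_{1\le a<a'\le \ell}\frac{j_{a'}-j_a}{a'-a}=\det\left[\binom{j_a}{k-1}\right]_{a,k=1}^{\ell}.$$

The next lemma is the classical count of Gelfand–Tsetlin patterns.

**Lemma 3.** *For each $s$-element set $J\subset\{1,\dots,n\}$ there are exactly $\Delta(J)$ frames with zero set $J$. Furthermore,*

$$\sum_{|J|=s}\Delta(J)=D(r,s). \tag{7}$$

*Proof.* A frame contains all positions of level at least $s$, and each of its $r$ paths reaches level $s$. Conversely, any $r$ disjoint paths ending on level $s$ extend to a frame, by continuing each along its row. So we need only count the possible sets of unused positions, or *holes*, on the levels below $s$.

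Label the positions of level $t<s$ by their row indices $1,\dots,n-t$, and let the holes be $p_1<\dots<p_\ell$, where $\ell=s-t$. In passing to level $t+1$, a path keeps its label or lowers it by one, and it must land in $\{1,\dots,n-t-1\}$.

By disjointness, the paths with labels below $p_1$ all keep their labels, and those with labels above $p_\ell$ all lower them. The paths between $p_a$ and $p_{a+1}$ occupy all but one of the labels $p_a,\dots,p_{a+1}-1$, and any one of these may be left out. Thus the possible holes on level $t+1$ are exactly the sequences

$$p_a\le q_a<p_{a+1},\qquad a=1,\dots,\ell-1.$$

Summing the determinant row by row over these sequences gives

$$\sum_q\Delta(q)=\det\left[\binom{p_{a+1}}k-\binom{p_a}k\right]_{a,k=1}^{\ell-1}=\Delta(p).$$

The last equality follows by subtracting consecutive rows in the determinant for $\Delta(p)$. Induction on $\ell$ proves the first claim.

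By Weyl's formula, $\Delta(J)$ counts the semistandard tableaux of shape $(j_s-s,\dots,j_1-1)$ with entries at most $s$. The left side of (7) therefore counts all semistandard tableaux with at most $r$ columns and entries at most $s$. The Bender–Knuth formula [Mac95, §I.5, Examples] states that this number is the product $D(r,s)$. □

## 3. Basic Solutions and Vertices

Consider the LP constraints

$$Hx=h,\qquad x\ge0, \tag{8}$$

where $H\in\mathbf R^{r\times n}$ has rank $r$. A *nondegenerate basic feasible solution* is a feasible $x$ with exactly $r$ positive entries, for which the corresponding columns of $H$ are independent.

We impose (8) on the diagonal of $X$, and Vandermonde equations on every other level:

$$H\operatorname{diag}(X)=h,\qquad \sum_{i=1}^{n-t}i^kX_{i,i+t}=\begin{cases}\epsilon^{t^2},&k=0,\\0,&1\le k<r_t,\end{cases}\qquad t=1,\dots,n-1. \tag{9}$$

These equations are linearly independent, and by (6) there are $m=n^{\overline2}-s^{\overline2}$ of them. Write them as $\mathcal A(X)=b_\epsilon$. Only the right-hand side depends on $\epsilon$.

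**Theorem 4.** *Let $x$ be a nondegenerate basic feasible solution of (8), and let $J=\{j:x_j=0\}$. For all sufficiently small $\epsilon>0$, the SDP with constraints (9) has $\Delta(J)$ distinct nondegenerate vertices of rank $r$ which tend to $\mathbf{Diag}(x)$ as $\epsilon\to0$.*

*Proof.* Each equation involves a single level. Hence there is a nonsingular diagonal matrix $E_\epsilon$ with

$$\mathcal A\,\Gamma_\epsilon=E_\epsilon\mathcal A,\qquad b_\epsilon=E_\epsilon b_1. \tag{10}$$

Let $B$ be a frame with zero set $J$. The restriction of $\mathcal A$ to $\mathcal S_B$ is block diagonal, with one square block for each level. The block for level $0$ is the basis matrix of $x$, and the others are Vandermonde matrices with distinct nodes. So $\mathcal A:\mathcal S_B\to\mathbf R^m$ is an isomorphism.

Let $W^B\in\mathcal S_B$ solve $\mathcal A(W^B)=b_1$. Its diagonal is $x$. If $R$ is the set of row indices used by $B$ on a level $t\ge1$, Lagrange interpolation gives

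$$W^B_{i,i+t}=\prod_{j\in R,\ j\ne i}\frac{j}{j-i}\ne0\qquad(i\in R).$$

Thus $W^B$ is nonzero at every position of $B$. In particular, different frames give different matrices $W^B$.

Write $B$ as a union of disjoint paths $P_1,\dots,P_r$. Each $W\in\mathcal S_B$ near $W^B$ splits uniquely as $W_1+\dots+W_r$ with $W_a\in\mathcal U_{P_a}$. Define

$$\Phi(W,\epsilon)=\sum_{a=1}^r\Phi_{P_a}(W_a,\epsilon).$$

By Lemma 2, $\Phi(W,0)=W$. The implicit function theorem therefore gives, for small $\epsilon$, a solution $W(\epsilon)$ of

$$\mathcal A\,\Phi(W,\epsilon)=b_1$$

which tends to $W^B$, and at which the derivative of the left side with respect to $W$ is nonsingular.

Put $X^B(\epsilon)=\Gamma_\epsilon\Phi(W(\epsilon),\epsilon)$. By (10) it satisfies (9), and by Lemma 2 it is a sum of $r$ positive semidefinite matrices of rank one. It tends to $\mathbf{Diag}(x)$, so for small $\epsilon$ its rank is exactly $r$.

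For fixed small $\epsilon>0$, the map $W\mapsto\Gamma_\epsilon\Phi(W,\epsilon)$ sends a neighborhood of $W(\epsilon)$ into $\mathcal M_r$. Its derivative at $W(\epsilon)$ thus takes values in the tangent space at $X^B(\epsilon)$. By (10), the composition of this derivative with $\mathcal A$ is onto $\mathbf R^m$. Hence $X^B(\epsilon)$ is nondegenerate, and it is a vertex by Lemma 1.

Finally, $\Gamma_\epsilon^{-1}X^B(\epsilon)\to W^B$, so different frames give different vertices for small $\epsilon$. By Lemma 3 there are $\Delta(J)$ of them. □

**Example.** Take $r=s=2$, and let (8) be the square $x_1+x_2=1$, $x_3+x_4=1$, $x\ge0$. With $X=\Gamma_\epsilon Y$, the remaining equations read

$$Y_{12}+Y_{23}+Y_{34}=1,\quad Y_{12}+2Y_{23}+3Y_{34}=0,\quad Y_{13}=2,\quad Y_{24}=-1,\quad Y_{14}=1.$$

The solution $x=(0,1,1,0)$ has $J=\{1,4\}$ and $\Delta(J)=3$. At the three resulting vertices, $(Y_{12},Y_{23},Y_{34})$ tends to

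$$(0,3,-2),\qquad(\tfrac32,0,-\tfrac12),\qquad(2,-1,0).$$

This agrees with a direct calculation. The minor of $X$ on rows $1,2,3$ and columns $2,3,4$ must vanish, and for bounded $Y$ it equals $\epsilon^3Y_{12}Y_{23}Y_{34}+O(\epsilon^5)$.

Theorem 4 gives nondegeneracy only at the points it constructs. To obtain it everywhere we use a version of [AHO97, Theorem 8] in which only $b$ is perturbed.

**Lemma 4.** *For fixed $\mathcal A$ and almost every $b$, the program (1) is primal nondegenerate. If $X$ is a nondegenerate point of rank $r$ for $(\mathcal A,b)$, then any given neighborhood of $X$ contains a nondegenerate point of rank $r$ for all sufficiently close data.*

*Proof.* By Sard's theorem, almost every $b$ is a regular value of the restriction of $\mathcal A$ to each of $\mathcal M_0,\dots,\mathcal M_n$. This gives the first claim.

For the second, the restriction of $\mathcal A$ to $\mathcal M_r$ is a submersion at $X$, and all points of $\mathcal M_r$ near $X$ are positive semidefinite. The implicit function theorem now applies. □

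The upper bounds use Bézout's inequality in the following form [Hei83]. Define the degree of a complex affine algebraic set as the sum of the degrees of all its irreducible components. Then

$$\deg(V\cap V')\le\deg V\cdot\deg V'. \tag{11}$$

Let $V_r$ be the set of complex symmetric solutions of $\mathcal A(X)=b$ with rank at most $r$. By (11), $\deg V_r\le D(r,s)$.

*Proof of Theorem 1:* (a) Suppose first that $\mathcal F$ contains a positive definite matrix, and let $X$ be a vertex of rank $r$. The complex symmetric matrices of rank at most $r$ form a manifold near $X$, whose tangent space is the complexification of $\mathcal T_X$. By Lemma 1, $X$ is therefore an isolated point of $V_r$. There are at most $D(r,s)$ such points.

In general, we restrict the program to the smallest face of the semidefinite cone containing $\mathcal F$. This gives a strictly feasible program of order at most $n$, with the same vertices and ranks. Since $D(r,s)$ is nondecreasing in $s$, the bound follows.

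(b) For $s\ge2$, the polar of a cyclic polytope is a simple $s$-dimensional polytope with $n$ facets and $f(r,s)$ vertices. In terms of its slack variables it has the form (8), and each vertex is a nondegenerate basic feasible solution. For $s=1$ we use a segment, with $n-2$ further slack variables fixed at $1$.

Permute the columns of $H$ uniformly at random. The zero set of each vertex is then a uniformly distributed $s$-element set. By (7), the sum of $\Delta(J)$ over the vertices has expectation $f(r,s)D(r,s)/\binom ns$. Fix a permutation for which the sum is at least this large.

For small $\epsilon$, Theorem 4 yields that many nondegenerate points of rank $r$. Those arising from different $x$ are distinct because their limits differ. The feasible set is bounded, since $\operatorname{diag}(X)$ lies in a polytope and $X\succeq0$.

By Lemma 4, a small change of $b$ makes the program primal nondegenerate and preserves the count. It does not alter the recession cone, so the feasible set stays bounded. The same lemma preserves the count for all nearby data, and the points counted are vertices by Lemma 1. □

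**Remark 1.** If all $r\times r$ minors of $[H\ h]$ are nonzero and (8) is feasible, the count in Theorem 4 is exact. To see this, extend Lemma 2 to $W_{kk}<0$ by using $-\Phi_P(-W,\epsilon)$. The proof of Theorem 4 then attaches $\Delta(J)$ real isolated points of $V_r$ to every basic solution, feasible or not. By (7) and (11), these make up all of $V_r$.

The points attached to infeasible $x$ have a negative diagonal entry, and by Lemma 1 no vertex has rank above $r$. So for small $\epsilon$ the number of vertices is precisely $\sum\Delta(J)$, summed over the basic feasible solutions of (8).

It remains to estimate $D(r,s)$.

**Lemma 5.** *Uniformly for $0\le s\le n$, we have $\ln D(r,s)=n^2g(s/n)+O(n)$.*

*Proof.* Let $\varphi(u)=\ln(1+r/u)$. Then

$$2\ln D(r,s)=\sum_{i,j=1}^s\varphi(i+j-1)+\sum_{i=1}^s\varphi(2i-1).$$

The second sum lies between $0$ and $\sum_{i\le s}\varphi(i)=\ln\binom ns\le n$.

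Compare each term of the first sum with the integral of $\varphi(\xi+\eta)$ over $[i-1,i]\times[j-1,j]$. Since $|\varphi'(v)|\le1/v$, the error is at most $1/(u-1)$ when $u=i+j-1\ge2$. Each value $u<2s$ occurs at most $u$ times, so these errors total $O(n)$. For $i=j=1$, both the term and the integral are $O(\log n)$. After rescaling, with $\sigma=s/n$, we obtain

$$\ln D(r,s)=\frac{n^2}2\int_0^\sigma\!\!\int_0^\sigma\ln\frac{1-\sigma+\xi+\eta}{\xi+\eta}\,d\xi\,d\eta+O(n).$$

The function $\frac12u^2\ln u-\frac34u^2$ has second derivative $\ln u$, and using it the double integral evaluates to $2g(\sigma)$. □

*Proof of Theorem 2:* By Theorem 1, for $n\ge2$ both maxima lie between $2^{-n}\max_sD(n-s,s)$ and $(n+1)\max_sD(n-s,s)$. The function $g$ has a bounded derivative, so $\max_sg(s/n)=\kappa+O(1/n)$. Now apply Lemma 5. □

## 4. Least Rank and Connected Components

A contrast drawn in [AHO97] is that the positive semidefinite matrices of rank $r$ form a connected set, while the nonnegative vectors with $r$ positive entries generally do not. Theorem 3 shows that linear constraints can reverse this comparison. A section of the second set has at most $\binom nr$ components, whereas a transversal section of the first may have $\exp(\Omega(n^2))$.

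*Proof of Theorem 3:* The choice of $s$ gives $r,s\ge1$ and $0\le e\le s$, with $m=r^{\overline2}+rs-e$.

We begin with the lower bound. Put

$$j=\lceil e/r\rceil\le s,\qquad q=jr-e<r,\qquad n'=n-j.$$

On the leading principal block of order $n'$, impose the constraints of Theorem 1(b) for the pair $(r,s-j)$. If $j=s$, require instead that this block be the identity. In either case we have used $m-q$ equations, and the small program has nondegenerate vertices $X_1,\dots,X_L$ of rank $r$, with $L\ge2^{-n}D(r,s-j)$.

If $q>0$, then $n'<n$, and we add the equations

$$G\,(X_{1n},\dots,X_{n'n})^T=0.$$

Here $G\in\mathbf R^{q\times n'}$ is chosen to map the range of every $X_\nu$ onto $\mathbf R^q$, as a generic $G$ does.

Pad $X_\nu$ with zeros to order $n$. The result is feasible, and its tangent space contains the padded copy of $\mathcal T_{X_\nu}$. When $q>0$, it also contains every symmetric matrix supported on the last row and column whose last column is a padded vector from the range of $X_\nu$. The constraint map sends the sum of these subspaces onto $\mathbf R^m$. So the padded matrices are nondegenerate.

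By Lemma 4, a small change of the right-hand side gives a primal nondegenerate program with a feasible point of rank $r$ near each padded $X_\nu$. The leading blocks of these $L$ points are distinct and have rank $r$. They are isolated among the solutions of rank at most $r$ of the perturbed small system, because the condition $\mathcal T_X\cap\mathcal N=\{0\}$ is open on $\mathcal M_r$. The leading block is a continuous function on $\mathcal F\cap\mathcal M_r$ with values in that solution set. Hence the $L$ points lie in different components.

For every $\ell\ge1$, (3) gives

$$\frac{D(r,\ell)}{D(r,\ell-1)}=\prod_{a=0}^{r-1}\frac{2\ell+a}{\ell+a}\le2^r.$$

Since $jr=e+q<n$, it follows that $L\ge2^{-n}2^{-jr}D(r,s)\ge4^{-n}D(r,s)$.

For the upper bound, consider any primal nondegenerate program. It has no feasible point of rank below $r$, so $\mathcal F\cap\mathcal M_r$ is closed in $\mathcal S^n$. By transversality this set is a manifold of dimension $e$, and near each of its points $V_r$ is a complex manifold of the same dimension. If $e=0$, its points are isolated in $V_r$ and we are done.

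Otherwise choose $X_0\in\mathcal S^n$ such that all critical points of

$$\psi(X)=\operatorname{tr}\,(X-X_0)^2$$

on $\mathcal F\cap\mathcal M_r$ have nonsingular Hessians. Almost every $X_0$ has this property [Mil63, §6]. On each component pick a minimizer of $\psi$. Since the Hessian is nonsingular, each chosen point is also an isolated critical point of $\psi$ on the complex manifold.

Near a chosen point, $X\in V_r$ is critical exactly when $X-X_0=Z+\sum y_kA_k$ for some complex $y$ and symmetric $Z$ with $XZ=0$. Equivalently, $X(X-X_0)$ lies in the span of $XA_1,\dots,XA_m$. These $m$ matrices are independent at the chosen point, by nondegeneracy, and hence nearby. So, locally, the critical points are the points of $V_r$ at which

$$XA_1,\ \dots,\ XA_m,\ X(X-X_0)$$

are linearly dependent. This condition is the vanishing of minors of degree at most $m+2$ in $X$.

Take $e$ generic linear combinations of these minors. Since $V_r$ has local dimension $e$ at the chosen points, they are isolated common zeros of the combinations on $V_r$. By (11) there are at most $(m+2)^eD(r,s)$ of them.

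The final assertion follows from Lemma 5, since $e\le n$ and $m\le n^2$. □

## 5. Vertex Counts

Table 1 evaluates Theorem 1 for $n=20$, the order used in the experiments of [AHO97]. Lower bounds are rounded down and upper bounds are rounded up.

| $r$ | $m$ | LP vertices $f(r,s)$ | Lower bound (4) | Upper bound $D(r,s)$ |
|---|---|---|---|---|
| 1 | 20 | 20 | $524288$ | $524288$ |
| 2 | 39 | 100 | $9.3\times10^{9}$ | $1.8\times10^{10}$ |
| 3 | 57 | 330 | $1.8\times10^{13}$ | $6.3\times10^{13}$ |
| 4 | 74 | 825 | $5.2\times10^{15}$ | $3.1\times10^{16}$ |
| 5 | 90 | 1584 | $2.6\times10^{17}$ | $2.7\times10^{18}$ |
| 6 | 105 | 2640 | $3.1\times10^{18}$ | $4.6\times10^{19}$ |
| 7 | 119 | 3432 | $8.4\times10^{18}$ | $1.9\times10^{20}$ |

TABLE 1. Bounds on the Largest Number of Vertices of Rank $r$ for $n=20$

For $m=90$, none of the 1000 random problems reported in [AHO97] had a solution of the least allowed rank, $5$. Yet there is an open set of constraint data of that size for which more than $10^{17}$ different matrices of rank $5$ are each optimal for an open set of objectives.

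The two bounds of Theorem 1 coincide for $r=1$. The lower bound is also exact for $s=1$ and $m=n^{\overline2}-1$, where the feasible set lies on a line. It is not exact in general, as the results for $s=2$ quoted in Section 1 show. We have not determined the $O(n)$ term in Theorem 2. For projections of spectrahedra of order $n$, Theorem 2 and [FS18] together show that the largest number of vertices is $2^{\Theta(n^2)}$, but we do not know whether the constant is still $\kappa$.
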